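# From Tolerances of Finite Index to Probabilistic Deterministic Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity between probability distributions turns a language model into a tolerance relation on strings. This work asks what remains of the Myhill–Nerode theorem for such a relation: if it has finite index, how large must an automaton be to follow the model up to length $L$? We determine the worst-case exponent for every non-transitive similarity. Over $N\ge2$ symbols, a finite partition into cliques guarantees $O(N^{L/2})$ states, and the exponent $1/2$ is optimal. If the automaton may err by $j$ similarity steps, the optimal exponent is $1/(j+1)$, unless $j$ steps already form an equivalence. Bounding the number of pairwise unrelated strings by $k$ is much weaker. It gives the exponent $1-\Theta(1/\log k)$ for the usual similarities, and $1-\Theta(1/k)$ over all similarities. For the variation distance, we also obtain the exact trade-off between the error of a probabilistic deterministic automaton and the exponent of its size.

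## 1 Introduction

Active automata learning rests on the Myhill–Nerode theorem. Algorithms such as $\mathrm L^*$ [2] collect strings with pairwise different futures, and when no more can be found, those strings become the states of an automaton. When a probabilistic deterministic finite automaton (PDFA) is extracted from a language model, futures are often compared only up to a similarity between distributions. The resulting relation on strings is a *tolerance*, which need not be transitive. The algorithm of [14], for example, clusters its observations into cliques and refines them until the transitions are deterministic.

Carrasco, Mayr and Yovine [5] gave this approach an algebraic foundation. They call a model regular for a similarity $\mathcal S$ if its tolerance has a finite clique partition that is also a congruence. They prove one model non-regular by exhibiting infinitely many strings that are pairwise unrelated, or *apart*. For an equivalence, the congruence property comes for free, and an infinite apart set is the only obstacle to regularity. This suggests a question: *what does finiteness of the tolerance guarantee when the congruence property is not assumed?*

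We measure the answer by the number of states needed on strings of length at most $L$. For formal languages, this quantity is known as automaticity [13], and it equals the largest number of strings pairwise distinguishable within that length [9]. Non-transitive compatibility behaves differently, as has been known since the study of incompletely specified machines [11]. A recent learner for separating automata uses an apart set as a lower bound on the number of states, and its queries can grow exponentially with the gap between the two [10].

The closest results concern partial functions. Ablayev et al. [1] give such functions with one-way communication complexity 1 and unbounded OBDD width. Woodruff and Yang [15, Theorem 2] give one with constant communication among a fixed number of players but linear streaming space. An exponential gap is thus known in a neighbouring setting. These works do not determine its exponent, and they do not show that a constant index forces any saving.

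This paper makes two contributions. First, it shows that a tolerance of finite index does force an exponential saving. Second, it proves matching lower bounds. The table gives the worst-case exponent $\gamma$ in the size $N^{\gamma L}$ of a clique congruence up to length $L$. Here $\mathcal S^j$ allows $j$ steps of $\mathcal S$, and it is assumed to be non-transitive.

| Hypothesis on the tolerance of $\mathcal S$ | Congruence for $\mathcal S$ | Congruence for $\mathcal S^j$ |
|---|---|---|
| finite clique partition | $1/2$ | $1/(j+1)$ |
| apart sets of size at most $k$ | $1-\Theta(1/\log k)$ | $1/(\lfloor j/2\rfloor+1)-\Theta(1/\log k)$, for odd $j$ |
| no infinite apart set | $1$ | $1/(\lfloor j/2\rfloor+1)$ |

The first and last rows hold for every such similarity. The middle row holds for a class that includes variation distance, support difference rate, word error rate and rank-based discounted cumulative gain.

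Section 2 collects facts about similarities, and Section 3 defines the finiteness conditions and the exponents. Section 4 builds automata from tolerances. Section 5 constructs the models that need large automata. Section 6 combines these results into the main theorems and discusses their meaning for learning. Section 7 concludes.

## 2 Probability distributions

Let $\Sigma$ be an alphabet of $N\ge2$ symbols, and let $\Sigma_\bot$ be $\Sigma$ together with a terminal symbol. Let $\Delta$ be the set of probability distributions over $\Sigma_\bot$, and let $\mathbf 1_\sigma$ be the distribution concentrated on $\sigma$.

### 2.1 Similarities

A *similarity* $\mathcal S$ is a reflexive and symmetric relation $\approx_{\mathcal S}$ on $\Delta$. The similarity $\mathcal S^j$ relates distributions joined by a chain of $j$ steps of $\mathcal S$. In particular, $\mathcal S^0$ is equality.

If $\mathcal S^{j+1}=\mathcal S^j$, then $\mathcal S^{2j}=\mathcal S^j$. Hence, whenever $\mathcal S^j$ is not transitive, there is a chain

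$$\delta_0\approx_{\mathcal S}\delta_1\approx_{\mathcal S}\cdots\approx_{\mathcal S}\delta_{j+1}\qquad\text{with}\qquad\delta_0\not\approx_{\mathcal S^j}\delta_{j+1}.\tag{1}$$

Following [5], the *variation distance* is $\mathit{vd}(\delta,\delta')\triangleq\max_\sigma|\delta(\sigma)-\delta'(\sigma)|$. We write $\mathcal V_t$ for the similarity $\mathit{vd}\le t$. The triangle inequality and the convexity of $\Delta$ give $\mathcal V_t^j=\mathcal V_{jt}$.

A *box* is a product of nonempty compact intervals. The following notion is finite boxicity in the sense of Roberts [12].

**Definition 1.** $\mathcal S$ is a *box similarity* if, for some $d$, each distribution can be assigned a box in $\mathbb R^d$ so that two distributions are similar exactly when their boxes meet.

### 2.2 Properties

The three facts in this subsection are classical. We prove them in the form we need.

**Proposition 1.** *$\mathcal V_t$ is a box similarity. So is every similarity that depends only on a feature of distributions with finitely many values.*

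*Proof.* For $\mathcal V_t$, use $\prod_\sigma[\delta(\sigma),\delta(\sigma)+t]$. For a finite feature, take one coordinate for each dissimilar pair of values. In that coordinate, give the two values the intervals $\{0\}$ and $\{1\}$, and give all other values $[0,1]$. ∎

This covers support difference rate, word error rate and rank-based discounted cumulative gain [5] at every threshold, since they depend only on supports or rankings.

The next lemma is the halving argument for piercing boxes; see [7].

**Lemma 2.** *Let $k\ge1$. If a finite family of boxes in $\mathbb R^D$ has no $k+1$ pairwise disjoint members, then some set of at most $(2D+1)^{\lfloor\log_2k\rfloor}$ points meets every member.*

*Proof.* By induction on $k+D$.

**Base cases.** The case $D=0$ is trivial. If $k=1$, the intervals in each coordinate meet pairwise, so they have a common point.

**Inductive step.** Let $a=\lfloor\log_2k\rfloor$. We may assume that there are $\lfloor k/2\rfloor+1$ disjoint boxes, since otherwise the induction hypothesis applies directly. Take the least $\xi$ such that the half-space $x_1\le\xi$ contains that many.

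Each of the half-spaces $x_1<\xi$ and $x_1>\xi$ then contains at most $\lfloor k/2\rfloor$ disjoint boxes. The remaining boxes meet the hyperplane $x_1=\xi$, and two of them are disjoint exactly when their sections are. So the number of points needed is at most
$$2(2D+1)^{a-1}+(2D-1)^a\le(2D+1)^a.\qquad∎$$

Put $\rho\triangleq N/(N+1)$. The following is Bohnenblust's bound [3], with the centre kept inside $\Delta$.

**Lemma 3.** *Every nonempty $Z\subseteq\Delta$ of $\mathit{vd}$-diameter at most $s$ lies within distance $\rho s$ of some distribution.*

*Proof.* Let $a_\sigma$ and $a_\sigma+w_\sigma$ be the infimum and supremum of $\delta(\sigma)$ over $Z$. Then $w_\sigma\le s$. Let $W=\sum_\sigma w_\sigma$. The case $W=0$ is trivial, so assume $W>0$ and put $\theta=(1-\sum_\sigma a_\sigma)/W$.

Choose $\sigma$ with $w_\sigma\ge W/(N+1)$. Letting $\delta(\sigma)$ approach its infimum gives $\theta W\le W-w_\sigma$. Letting it approach its supremum gives $\theta W\ge w_\sigma$. Hence $1-\rho\le\theta\le\rho$, and $a+\theta w$ is the required distribution. ∎

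## 3 Language models

We recall the definitions of [5]. A *language model* is a total function $\mathcal M:\Sigma^*\to\Delta$. Its *tolerance* for $\mathcal S$ is
$$u\approxeq_{\mathcal S}u'\iff\forall w\in\Sigma^*.\ \mathcal M(uw)\approx_{\mathcal S}\mathcal M(u'w).$$
This relation is preserved by appending the same suffix to both strings. A *clique* is a set of pairwise related strings. The model is *$\mathcal S$-regular* if $\Sigma^*$ has a finite partition into cliques that is a right congruence.

Two unrelated strings are *apart*, and an *apart set* is a set of pairwise apart strings.

**Definition 2.** Let $\chi_{\mathcal S}(\mathcal M)$ be the least number of cliques that partition $\Sigma^*$. Let $\omega_{\mathcal S}(\mathcal M)$ be the supremum of the sizes of apart sets. The model is *$\mathcal S$-narrow* if it has no infinite apart set.

Clearly,
$$\mathcal S\text{-regular}\implies\chi_{\mathcal S}<\infty\implies\omega_{\mathcal S}<\infty\implies\mathcal S\text{-narrow}.$$
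A narrow model has a finite maximal apart set, which we call a *basis*. Every string is related to some member of a basis.

**Proposition 4.** *If $j\ge1$ and $\mathcal S^j$ is transitive, then every $\mathcal S$-narrow model is $\mathcal S^j$-regular.*

*Proof.* The relation $\approxeq_{\mathcal S^j}$ is a right congruence containing $\approxeq_{\mathcal S}$. Each of its classes therefore meets a fixed basis. ∎

Without transitivity, even two cliques do not suffice.

**Example 1.** Take a chain (1) with $j=1$, and let $\Sigma=\{a,b\}$. Let $\mathcal M(a^nba^n)$ be $\delta_2$ if $n$ is a square and $\delta_0$ otherwise. Let $\mathcal M$ equal $\delta_1$ on all other strings.

Suppose that $w$ witnesses that $u$ and $u'$ are apart. Up to symmetry, $uw=a^nba^n$ and $u'w=a^mba^m$, where $n$ is a square and $m$ is not. Since $n\ne m$, the suffix $w$ contains no $b$. Hence the strings that begin with $a^nb$ for a square $n$ form a clique, and so do the remaining strings.

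However, in a finite automaton the state reached by $a^nba^n$ is ultimately periodic in $n$. So $\mathcal M$ is not $\mathcal S$-regular. ■

A *transition system* consists of a finite set $Q$ of states, an initial state, and a total function $\tau:Q\times\Sigma\to Q$. A *PDFA* also has a map $\pi:Q\to\Delta$. Its output on a string is the value of $\pi$ at the state reached.

**Definition 3.** Let $\mathcal T$ be a similarity and let $L\ge1$.

- $\mathrm{reg}_{\mathcal T}(\mathcal M,L)$ is the least number of states of a transition system such that $\mathcal M(u)\approx_{\mathcal T}\mathcal M(u')$ whenever $u,u'\in\Sigma^{\le L}$ reach the same state.
- $\mathrm{rec}_{\mathcal T}(\mathcal M,L)$ is the least number of states of a PDFA whose output is $\mathcal T$-similar to $\mathcal M(u)$ for every $u\in\Sigma^{\le L}$.

The *regularity exponent* and the *recognizability exponent* are
$$\gamma_{\mathcal T}(\mathcal M)\triangleq\limsup_{L\to\infty}\frac{\log_N\mathrm{reg}_{\mathcal T}(\mathcal M,L)}L,\qquad\eta_{\mathcal T}(\mathcal M)\triangleq\limsup_{L\to\infty}\frac{\log_N\mathrm{rec}_{\mathcal T}(\mathcal M,L)}L.$$

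The prefix tree shows that both exponents are at most 1.

**Proposition 5.** *$\mathcal M$ is $\mathcal T$-regular if and only if $\mathrm{reg}_{\mathcal T}(\mathcal M,L)$ is bounded in $L$.*

*Proof.* ($\Rightarrow$) The classes of a finite clique congruence form a transition system that works for every $L$.

($\Leftarrow$) There are finitely many systems of bounded size. One of them works for infinitely many $L$, and hence for all $L$. If $u$ and $u'$ reach the same state in it, then so do $uw$ and $u'w$. Its states therefore define a clique congruence. ∎

## 4 Automata defined by tolerances

Fix $\mathcal M$ and $\mathcal S$. Write $u\sim_au'$ if a chain of $a$ steps of $\approxeq_{\mathcal S}$ joins $u$ to $u'$. Then, for every $w$,
$$u\sim_au'\implies uw\sim_au'w\implies\mathcal M(uw)\approx_{\mathcal S^a}\mathcal M(u'w).\tag{2}$$

The constructions share a scheme with parameters $i\ge0$ and $\ell\ge1$. Write a string $u$ of length at most $(i+1)\ell$ as
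$$u=v_1\cdots v_aw,\qquad a=\min(i,\lfloor|u|/\ell\rfloor),\qquad|v_1|=\dots=|v_a|=\ell,\qquad|w|\le\ell.$$
Suppose that a *summary* $U_a$ is computed from $U_{a-1}$ and $v_a$, starting from a fixed $U_0$, and that it takes at most $K$ values for each $a$. Then the triple $(a,U_a,w)$ can be updated symbol by symbol. These triples form a transition system with at most $2(i+1)KN^\ell$ states. Unused transitions are chosen arbitrarily.

### 4.1 Clique partitions

**Proposition 6.** *If $\chi_{\mathcal S}(\mathcal M)=k<\infty$, then for all $j\ge1$,*
$$\mathrm{reg}_{\mathcal S^j}(\mathcal M,L)\le2(j+1)\,2^k\,N^{\lceil L/(j+1)\rceil}.$$

*Proof.* Fix a partition into $k$ cliques. Use the scheme with $i=j$ and $\ell=\lceil L/(j+1)\rceil$. Let $U_0=\{\lambda\}$, where $\lambda$ is the empty string, and let $U_a$ be the union of the cliques of the partition that meet $U_{a-1}v_a$. There are at most $2^k$ summaries for each $a$.

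Put $u_a=v_1\cdots v_a$. We claim that $u_a\in U_a$, and that $x\sim_au_a$ for every $x\in U_a$.

**Base case.** This is immediate for $a=0$.

**Inductive step.** We have $u_a\in U_{a-1}v_a\subseteq U_a$. Every $x\in U_a$ shares a clique with $x'v_a$ for some $x'\in U_{a-1}$. By the induction hypothesis and (2), $x'v_a\sim_{a-1}u_a$. Hence $x\sim_au_a$.

Now suppose that $u_aw$ and $u'_aw$ reach the same state $(a,U_a,w)$. Then $u'_a\in U_a$, so $u'_a\sim_au_a$. Since $a\le j$, the result follows from (2). ∎

### 4.2 Apart sets

Without a clique partition, we can still replace a prefix by a representative, as in the classical Myhill–Nerode argument. When two strings are compared, each replacement now costs two steps instead of one.

**Proposition 7.** *If $\mathcal M$ is $\mathcal S$-narrow and $i\ge0$, then $\eta_{\mathcal S^i}(\mathcal M)$ and $\gamma_{\mathcal S^{2i}}(\mathcal M)$ are at most $1/(i+1)$.*

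*Proof.* Use the scheme with $\ell=\lceil L/(i+1)\rceil$. The summaries are $x_0=\lambda$ and, for $a\ge1$, the first member $x_a$ of a fixed basis that is related to $x_{a-1}v_a$. By induction and (2), $x_a\sim_av_1\cdots v_a$.

Thus every string $u$ reaching $(a,x_a,w)$ satisfies $u\sim_ix_aw$. Giving that state the output $\mathcal M(x_aw)$ proves the first bound. Two strings reaching that state satisfy $u\sim_{2i}u'$, which proves the second. ∎

A numerical bound on apart sets gives a further saving.

**Proposition 8.** *Let $\omega_{\mathcal S}(\mathcal M)\le k$, and put $n=1+\lfloor\log_2k\rfloor$.*

1. *If $\mathcal S$ is a box similarity, then $\gamma_{\mathcal S^{2i+1}}(\mathcal M)\le(i+1+1/n)^{-1}$ for all $i\ge0$.*
2. *For every $\mathcal S$, we have $\gamma_{\mathcal S}(\mathcal M)\le k/(k+1)$.*

*Proof.* **Part 1.** Let $\ell'=\lceil L/((i+1)n+1)\rceil$ and $\ell=n\ell'$, so that $(i+1)\ell+\ell'\ge L$. Up to length $(i+1)\ell$, use the system of Proposition 7 with this $\ell$. The state of a string $u$ of exactly that length determines a string $x$ with $u\sim_ix$.

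To each of these finitely many $x$, assign the product of the boxes of $\mathcal M(xw)$ over all $w$ with $|w|\le\ell'$. This is a box of dimension $O(N^{\ell'})$. Strings with disjoint boxes are apart, so Lemma 2 gives $O(N^{(n-1)\ell'})$ points meeting all the boxes. Choose one such point $P(x)$ in each box.

For $1\le|w|\le\ell'$, let $uw$ reach the new state $(P(x),w)$. The system has $O(N^\ell)$ states in total. If $uw$ and $u'w$ reach the same new state, then
$$\mathcal M(uw)\approx_{\mathcal S^i}\mathcal M(xw)\approx_{\mathcal S}\mathcal M(x'w)\approx_{\mathcal S^i}\mathcal M(u'w).$$
Finally, $\ell/L$ tends to $(i+1+1/n)^{-1}$.

**Part 2.** The Erdős–Szekeres bound on Ramsey numbers [6] states that $R(k+1,s)\le\binom{k+s-1}k\le s^k$. Hence any $m$ strings contain a clique of size $\lfloor m^{1/k}\rfloor$, and $O(m^{1-1/k})$ disjoint cliques cover half of them. Repeating this, we partition $\Sigma^\ell$ into $O(\ell N^{\ell-\ell/k})$ cliques.

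Take $\ell=\lceil kL/(k+1)\rceil$. Store strings shorter than $\ell$ in full. For the others, store the clique of the first $\ell$ symbols together with the rest of the string. This takes $O(N^\ell+\ell N^{L-\ell/k})=O(\ell N^\ell)$ states. ∎

## 5 Language models with large automata

Most of our models add up the outcomes of a test over consecutive segments of the input. Splitting the input into a prefix and a suffix disturbs only one segment, whereas a small automaton can be deceived in every segment. The first of these observations also underlies Brooks's counting quasimorphisms [4].

### 5.1 Hard tests

Let $\Gamma=\{0,1,\diamond\}$. A *test* is a function $f:\Gamma^*\to V$, where $V$ is finite and $|V|\ge2$.

**Definition 4.** Let $\alpha>0$ and $V'\subseteq V$. The test $f$ is *$\alpha$-hard on $V'$* if the following holds for infinitely many $\ell$. In every transition system over $\Gamma$ with at most $2^{\alpha\ell}$ states, there are strings $z_v$, one for each $v\in V'$, that all reach the same state. Moreover $f(z_v)=v$, $|z_v|\le\ell$, and $z_v$ contains $\diamond$ at most three times.

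The first test is a variant of the standard index function.

**Lemma 9.** *For every $V$, there is a polynomial-time test that is $\alpha$-hard on $V$ for all $0<\alpha<1$.*

*Proof.* Let $d=|V|$. On input $x\diamond y$ with $x,y$ binary, read $y$ as a list of $d^2$ positions of $x$ and a map $\{0,1\}^{d^2}\to V$. Apply the map to the bits at those positions. Malformed inputs receive a fixed value.

Let $n=\lceil\alpha\ell\rceil+d$. In a system with at most $2^{\alpha\ell}$ states, some $d$ distinct strings $x\in\{0,1\}^n$ reach the same state. A single $y$ of length $O(\log n)$ gives them $d$ distinct values. For large $\ell$, the strings $x\diamond y$ have length at most $\ell$. ∎

### 5.2 A hard test with small apart sets

For a test $f$ with values in $\{0,1,2\}$, call $z,z'$ *$f$-apart* if $\{f(zw),f(z'w)\}=\{0,2\}$ for some $w$. We need a test that is almost as hard as the index function, although its apart sets are bounded at every prefix length. We obtain one by allowing a bit to be read only when a rare key is supplied.

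Fix an integer $r\ge20$. For a *scale* $h$, let $Y=\{0,1\}^{7h}$ be the set of keys, and let $m=|Y|$. A *node* is a binary string whose length is one of $0,h,\dots,(r-1)h$. A *tree* is a nonempty set of nodes containing every node that is a prefix of one of its members.

We attach a partial function $\varphi_p:Y\rightharpoonup\{0,1\}$ to each node $p$. For a tree $T$, let $I(T)$ count the pairs $(p,y)$ with $p\in T$ such that both $\varphi_p(y)$ and $\varphi_{p'}(y)$ are defined for some $p'\in T\setminus\{p\}$.

**Lemma 10.** *For all large $h$, the functions $\varphi_p$ can be chosen so that:*

1. *$I(T)\le|T|$ for every tree $T$ with $|T|\le r2^{9r}$;*
2. *$\big|\bigcup_{p\in P}\varphi_p^{-1}(v)\big|>m/2$ for every bit $v$ and every set $P$ of $m$ nodes.*

*Proof.* Independently for each $(p,y)$, let $\varphi_p(y)$ equal $0$ with probability $2^{-6h}$, equal $1$ with the same probability, and be undefined otherwise.

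**Property 1.** Fix a tree with $n\le r2^{9r}$ nodes. Let $D_y$ be the number of its nodes whose function is defined at $y$. The variables $D_y$ are independent, and $\Pr[D_y=d]\le(2n2^{-6h})^d$. Also, $I(T)$ is the sum of those $D_y$ that are at least 2. For large $h$,
$$\mathbb E\,2^{2hI(T)}\le\Big(1+\sum_{d\ge2}(2n2^{-4h})^d\Big)^m\le\exp(8n^22^{-h})\le2.$$
By Markov's inequality, $\Pr[I(T)>n]\le2\cdot2^{-2hn}$. A tree can be grown one child at a time, so there are at most $(n2^h)^n$ trees with $n$ nodes. The failure probability is therefore at most $\sum_{1\le n\le r2^{9r}}2(n2^{-h})^n$, which tends to 0.

**Property 2.** A failure gives a bit $v$, a set of $m$ nodes, and $m/2$ keys at which none of their functions equals $v$. There are at most $2^{rh}$ nodes, so the failure probability is at most
$$2\cdot2^{rhm}\cdot2^m\,(1-2^{-6h})^{m^2/2}\le2^{1+(rh+1)m}\exp(-2^hm/2).$$
This also tends to 0. ∎

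Fix such functions at each large scale. Two strings in $\{0,1\}^{rh}$ *conflict* if they have node prefixes $p,p'$ of equal length with $\{\varphi_p(y),\varphi_{p'}(y)\}=\{0,1\}$ for some $y$.

The next proof adapts Hansel's counting argument for biclique covers [8]. The new difficulty is that a single node may serve many strings.

**Lemma 11.** *There are no $2^{9r}$ pairwise conflicting strings.*

*Proof.* Suppose that $X$ is such a set, of size $K=2^{9r}$. Let $n(p)$ be the number of strings in $X$ with prefix $p$, and consider only nodes with $n(p)\ge1$. The *rank* of $p$ is $\lfloor\log_2n(p)\rfloor$. For $0\le a\le9r$, the nodes of rank at least $a$ form a tree $T_a$ with at most $rK$ nodes.

Call $(p,y)$ *balanced* if $\varphi_p(y)$ and $\varphi_{p'}(y)$ are both defined for some other node $p'$ of the same rank. For $x\in X$, let $d(x)$ count the balanced pairs whose node is a prefix of $x$. A balanced pair whose node has rank $a$ is counted in $I(T_a)$. Hence
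$$\begin{aligned}
\sum_{x\in X}d(x)&=\sum_{(p,y)\text{ balanced}}n(p)\ \le\ \sum_a2^{a+1}I(T_a)\\
&\le\sum_a2^{a+1}|T_a|&&\text{by Lemma 10(1)}\\
&\le4\sum_pn(p)&&\text{by summing over }a\le\operatorname{rank}(p)\\
&=4rK&&\text{since each }x\text{ has }r\text{ node prefixes.}
\end{aligned}$$
By convexity,
$$\sum_{x\in X}2^{-d(x)}\ge K2^{-4r}=32^r.\tag{3}$$

The *profile* of $x$ is the sequence of ranks of its $r$ node prefixes. It is non-increasing, with entries in $\{0,\dots,9r\}$. So there are at most $\binom{10r}r\le(10\mathrm e)^r<32^r$ profiles.

Choose independent uniform bits $\psi(l,y)$, one for each node length $l$ and key $y$. Let $E_x$ be the event that $\psi(|p|,y)=\varphi_p(y)$ for all the pairs counted by $d(x)$. Its probability is $2^{-d(x)}$.

Let $x\ne x'$ have the same profile. The pairs $(p,y)$ and $(p',y)$ that witness their conflict are then balanced, so $E_x$ and $E_{x'}$ are disjoint. Thus $\sum_x2^{-d(x)}$ is at most the number of profiles, which contradicts (3). ∎

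We now define a test $f_r$, using only those large scales $h$ that are powers of $r$. For $x\in\{0,1\}^{rh}$ and $1\le i\le rh$, let $p(x,i)$ be the prefix of $x$ of length $h\lfloor(i-1)/h\rfloor$. Let $\langle i\rangle$ be the binary numeral of $i$. A string is *valid* if it has the form
$$x\diamond\langle i\rangle\diamond\langle i\rangle\diamond y\qquad\text{with }y\in\{0,1\}^{7h}\text{ and }\varphi_{p(x,i)}(y)=x_i.$$
Let $f_r$ equal $2x_i$ on such a string, and 1 on all other strings.

**Lemma 12.** *Every pairwise $f_r$-apart set has fewer than $2^{9r}$ elements, and $f_r$ is $(1-17/r)$-hard on $\{0,2\}$.*

*Proof.* **Apart sets.** Let $Z$ be pairwise $f_r$-apart, with $|Z|\ge2$. Any distinct $z,z'\in Z$ have valid extensions $zw,z'w$ with different values. Hence all members of $Z$ contain the same number of markers $\diamond$.

*Case 1: at least two markers.* Each member determines $x$ and $i$, so all its valid extensions have the same value. Hence $|Z|\le2$.

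*Case 2: one marker.* The suffix $w$ contains the last two fields. So $zw$ and $z'w$ have the same $i$ and $y$, and therefore the same scale. Their first fields, which lie inside $z$ and $z'$, conflict. Lemma 11 applies.

*Case 3: no marker.* Again $i$, $y$ and $h$ agree, so $|z|=|z'|$. The first fields $x,x'$ differ at position $i$, so $i\le|z|$. The nodes $p(x,i)$ and $p(x',i)$ are thus proper prefixes of $z$ and $z'$. They are distinct, because their functions differ at $y$, and so they are nonempty. It follows that $h<|z|\le rh$.

Only one power $h$ of $r$ satisfies these inequalities, so all pairs in $Z$ use the same scale. Padding the members of $Z$ with zeros to length $rh$ gives pairwise conflicting strings. Lemma 11 applies again.

**Hardness.** Let $\ell=(r+8)h$, with $h$ large. Then $(1-17/r)\ell\le(r-9)h$. In a system with at most $2^{(r-9)h}$ states, some set $X\subseteq\{0,1\}^{rh}$ of at least $2^{9h}$ strings reaches a single state. Put
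$$P_{i,v}=\{p(x,i):x\in X,\ x_i=v\}.$$

Suppose that every position $i$ has a bit $v_i$ with $|P_{i,v_i}|<m$. At most one string has $x_i\ne v_i$ for all $i$. Every other $x\in X$ is determined by the last position $i$ with $x_i=v_i$, the node $p(x,i)$, and the $h$ bits following that node. Thus $|X|\le1+rh\,m\,2^h<2^{9h}$, which is a contradiction.

So for some $i$, both $P_{i,0}$ and $P_{i,1}$ have at least $m$ nodes. By Lemma 10(2), there are $x,x'\in X$ and a common key $y$ such that
$$\varphi_{p(x,i)}(y)=x_i=0,\qquad\varphi_{p(x',i)}(y)=x'_i=1.$$
Appending $\diamond\langle i\rangle\diamond\langle i\rangle\diamond y$ to $x$ and $x'$ gives strings of length at most $\ell$, with values 0 and 2, that reach the same state. ∎

### 5.3 From tests to language models

**Lemma 13.** *Let $f:\Gamma^*\to V$ be a test, and let $b\ge1$ and $g\ge3$ be integers. There are maps $\mathrm{val}:\Sigma^*\to V^{\le b}$ and $\mathrm{tail}:\Sigma^*\to\Gamma^*$, and a partition of $\Sigma^*$ into at most $N^g|V|^{b+1}$ types, with the following properties.*

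1. *If $u,u'$ have the same type and $w\in\Sigma^*$, then $\mathrm{val}(uw)$ and $\mathrm{val}(u'w)$ have equal length and differ in at most one entry. If they differ, those entries are $f(\mathrm{tail}(u)z)$ and $f(\mathrm{tail}(u')z)$ for some $z$.*
2. *Suppose that $f$ is $\alpha$-hard on $V'$, and let $0<\beta<\alpha(1-2/g)/b$. For infinitely many $L$, every transition system over $\Sigma$ with at most $N^{\beta L}$ states has a state that is reached, for each $v\in V'$, by some $u_v\in\Sigma^{\le L}$ with $\mathrm{val}(u_v)=(v,\dots,v)\in V^b$.*

*Proof.* Let $n=\lfloor g\log_2N\rfloor-1$. Then $2^n+4\le N^g$ and $n\ge(1-2/g)\,g\log_2N$. Fix a surjection from $\Sigma^g$ onto $\{0,1\}^n\cup\{0,1,\diamond,\sharp\}$, where $\sharp$ is a new marker.

Decode $u$ in groups of $g$ symbols, leaving a remainder shorter than $g$. Write the decoded string as $z_1\sharp\cdots\sharp z_c\sharp z_{c+1}$, with $c\ge0$ and each $z_a\in\Gamma^*$. Define
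$$\mathrm{val}(u)\triangleq\big(f(z_1),\dots,f(z_{\min(b,c)})\big),\qquad\mathrm{tail}(u)\triangleq z_{c+1}.$$
The type of $u$ consists of $\mathrm{val}(u)$ and the remainder.

**Property 1.** Since the remainders agree, $w$ appends the same string to both decodings. If $\mathrm{val}(u)$ already has $b$ entries, neither sequence changes. Otherwise, only the entry of the segment in progress can differ.

**Property 2.** Given a system $A$ over $\Sigma$, define a system $A'$ over $\Gamma\cup\{\sharp\}$ that stores a state of $A$ and a buffer of fewer than $n$ bits. When the buffer reaches $n$ bits, $A'$ feeds $A$ one group encoding them and empties the buffer. On a marker, it feeds $A$ one group for each buffered bit and one for the marker, and empties the buffer.

Let $\ell$ be a length from Definition 4, and put $L=\lceil bg\ell/n\rceil+4bgn$. We have $\beta bg\log_2N/n<\alpha$. Hence, for large $\ell$, the system $A'$ has at most $2^nN^{\beta L}\le2^{\alpha\ell}$ states.

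Hardness gives strings $z_{1,v}$, for $v\in V'$, that lead $A'$ to a common state. Read $\sharp$, regard the resulting state as initial, and apply hardness again. After $b$ rounds, all the strings $z_{1,v}\sharp\cdots\sharp z_{b,v}\sharp$ reach one state of $A'$, with an empty buffer.

Let $u_v$ be the corresponding strings fed to $A$. They reach one state of $A$ and have the required values. Each consists of at most $b\ell/n$ groups for full buffers, and at most $n$ further groups for each of at most $4b$ markers. So $|u_v|\le L$. ∎

**Proposition 14.** *Suppose that $\mathcal S^j$ is not transitive.*

1. *For every $\varepsilon>0$, some model has $\chi_{\mathcal S}<\infty$ and $\gamma_{\mathcal S^j}\ge1/(j+1)-\varepsilon$.*
2. *Let $b=\lfloor j/2\rfloor+1$. For every integer $r\ge20$, some model has $\omega_{\mathcal S}\le3^{b+1}(512N)^r$ and $\gamma_{\mathcal S^j}\ge(1-19/r)/b$.*

*Proof.* Take a chain (1). In both parts, we apply Lemma 13 to a test with integer values. Let $F(u)$ be the sum of the entries of $\mathrm{val}(u)$, and define
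$$\mathcal M(u)\triangleq\delta_{\min(j+1,\,F(u))}.$$

**Part 1.** Use the test of Lemma 9 with $V=\{0,1\}$, and take $j+1$ segments. If $u,u'$ have the same type, then $|F(uw)-F(u'w)|\le1$ for all $w$. So every type is a clique.

By Lemma 13(2), small systems send strings with distributions $\delta_0$ and $\delta_{j+1}$ to the same state. Hence $\gamma_{\mathcal S^j}\ge(1-2/g)/(j+1)$. Take $g$ large.

**Part 2.** Use $f_r$, with $b$ segments and $g=r$. If two strings of the same type are apart, then some suffix makes their sums differ by 2. Their tails are therefore $f_r$-apart. By Lemma 12, an apart set has fewer than $2^{9r}$ members of each type, which gives the bound on $\omega_{\mathcal S}$.

Since $2b\ge j+1$, the value sequences $(0,\dots,0)$ and $(2,\dots,2)$ give $\delta_0$ and $\delta_{j+1}$. Lemmas 12 and 13(2) yield
$$\gamma_{\mathcal S^j}\ge(1-17/r)(1-2/r)/b\ge(1-19/r)/b.\qquad∎$$

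### 5.4 Arbitrary similarities

The next result shows that the box hypothesis in Proposition 8(1) cannot be dropped.

**Proposition 15.** *For every $k\ge11$, there are $\mathcal S$ and $\mathcal M$ with $\omega_{\mathcal S}(\mathcal M)\le k$ and $\gamma_{\mathcal S}(\mathcal M)\ge1-10/k$.*

*Proof.* Let $\varepsilon=5/k$, and let $L$ be large. Consider the unordered pairs of strings that have a common length in $(\varepsilon L,L]$ and different last symbols. Mark each independently with probability $N^{-\varepsilon L}$. Say that $uv$ and $u'v$ *clash* if $\{u,u'\}$ is marked and $|uv|\le L$.

Let $X$ be a set of at least two strings of a common length at most $L$. Scan the positions from right to left. At each position, keep the surviving strings that carry one most frequent symbol, and remove the others in groups according to their symbol. The final survivor forms one more group. Every group has at most $|X|/2$ members, so at least $|X|^2/4$ pairs lie in different groups.

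The last difference of such a pair is at the position where the first of its members is removed. All strings still present at that point agree after that position. Hence distinct such pairs have distinct pairs of prefixes ending at their last difference, and they clash independently.

**No large clashing set.** Put $K=k+1$. The probability that some $K$ strings clash pairwise is at most $LN^{LK-\varepsilon LK^2/4}$. It tends to 0 because $\varepsilon K>4$.

**No large clash-free set.** Let $X\subseteq\Sigma^L$ have size $m=\lceil N^{2\varepsilon L}\rceil$. At most $N^{\varepsilon L}\le m/4$ strings survive the positions beyond $\varepsilon L$. So at least $m^2/4-m^2/32\ge m^2/5$ of the above pairs have their last difference beyond $\varepsilon L$. The probability that some such $X$ has no clash is at most $N^{Lm}\exp(-N^{-\varepsilon L}m^2/5)$, which tends to 0.

Choose markings with both properties at lengths $L_1<L_2<\cdots$, where $L_a\le\varepsilon L_{a+1}$. Different markings then involve strings of different lengths. Let $\mathcal M$ be injective, and let $\mathcal S$ relate all pairs of distributions except the images of clashing pairs.

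If $uw$ and $u'w$ clash, then so do $u$ and $u'$. Hence two strings are apart exactly when they clash. It follows that $\omega_{\mathcal S}\le k$ and $\mathrm{reg}_{\mathcal S}(\mathcal M,L_a)\ge N^{L_a}/\lceil N^{2\varepsilon L_a}\rceil$. ∎

## 6 Regularity and recognizability

### 6.1 Clique congruences

**Theorem 16.** *Let $\mathcal S$ be a similarity, let $j\ge1$, and put $b=\lfloor j/2\rfloor+1$. If $\mathcal S^j$ is transitive, then every $\mathcal S$-narrow model is $\mathcal S^j$-regular. Otherwise, the supremum of $\gamma_{\mathcal S^j}(\mathcal M)$ equals:*

1. *$1/(j+1)$ over the models with $\chi_{\mathcal S}<\infty$;*
2. *$1/b$ over the models with $\omega_{\mathcal S}<\infty$, and also over the $\mathcal S$-narrow models;*
3. *$1/b-\Theta(1/\log k)$ over the models with $\omega_{\mathcal S}\le k$, provided that $\mathcal S$ is a box similarity and $j$ is odd.*

*Moreover, the supremum of $\gamma_{\mathcal S}(\mathcal M)$ over all pairs $(\mathcal S,\mathcal M)$ with $\omega_{\mathcal S}(\mathcal M)\le k$ is $1-\Theta(1/k)$. The asymptotics are for $k\to\infty$, with constants depending only on $N$ and $j$.*

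*Proof.* The transitive case is Proposition 4. Item 1 follows from Propositions 6 and 14(1).

For item 2, the upper bound is Proposition 7 with $i=b-1$. The lower bound is Proposition 14(2) with $r\to\infty$.

For item 3, the upper bound is Proposition 8(1) with $i=b-1$. For the lower bound, apply Proposition 14(2) with the largest $r$ such that $3^{b+1}(512N)^r\le k$.

The last statement follows from Propositions 8(2) and 15. ∎

**Corollary 17.** *Every model with a finite clique partition for $\mathcal S$ is $\mathcal S$-regular if and only if $\mathcal S$ is an equivalence.*

*Proof.* By Theorem 16 with $j=1$, and Proposition 5. ∎

### 6.2 PDFA for the variation distance

A PDFA can be smaller than a clique congruence, because its output may be similar to distributions that are not similar to each other. For the variation distance, this advantage can be computed exactly. The uniform distribution is within $\rho$ of every distribution, so only errors below $\rho$ are of interest.

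**Theorem 18.** *Let $t>0$.*

1. *If $0\le s<\rho$, the supremum of $\eta_{\mathcal V_s}(\mathcal M)$ over the models with $\chi_{\mathcal V_t}<\infty$ is*
$$\frac1{1+\lfloor s/(\rho t)\rfloor}.$$
2. *If $0\le s<1/2$, the supremum over the models with $\omega_{\mathcal V_t}<\infty$, and also over the $\mathcal V_t$-narrow models, is*
$$\frac1{1+\lfloor s/t\rfloor}.$$

*Proof.* **Part 1.** Let $j=\lfloor s/(\rho t)\rfloor$. The upper bound is trivial if $j=0$. Otherwise, in the system of Proposition 6, the distributions of the strings of length at most $L$ that reach one state have diameter at most $jt$. Lemma 3 gives that state an output within $\rho jt\le s$ of all of them.

For the lower bound, put $b=j+1$ and $t'=\min(t,1/b)$, so that $\rho bt'>s$. Apply Lemma 13 to the test of Lemma 9 with $V=\Sigma_\bot$. Let $\mu$ be the uniform distribution. For $\mathrm{val}(u)=(\sigma_1,\dots,\sigma_c)$, define
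$$\mathcal M(u)\triangleq(1-ct')\mu+t'(\mathbf 1_{\sigma_1}+\dots+\mathbf 1_{\sigma_c}).$$
This is a distribution because $bt'\le1$. Changing one entry moves it by at most $t'$, so every type is a clique for $\mathcal V_t$.

Let $0<\beta<(1-2/g)/b$. For infinitely many $L$, every PDFA with at most $N^{\beta L}$ states has a state $q$ reached by all the strings $u_\sigma$ of Lemma 13(2). Choose $\sigma$ with $\pi(q)(\sigma)\le1/(N+1)$. Then
$$\mathcal M(u_\sigma)(\sigma)=\frac1{N+1}+\rho bt'>\pi(q)(\sigma)+s.$$
Hence $\eta_{\mathcal V_s}(\mathcal M)\ge(1-2/g)/b$, and $g$ can be arbitrarily large.

**Part 2.** Let $b=1+\lfloor s/t\rfloor$. The upper bound is Proposition 7 with $i=b-1$.

For the lower bound, put $t'=\min(t,1/(2b))$, so that $bt'>s$. Take two distinct symbols $\sigma,\sigma'$. Use the model of Proposition 14(2) with $\mathcal S=\mathcal V_{t'}$, $j=2b-1$, and the chain
$$\delta_a=(1-at')\mathbf 1_\sigma+at'\mathbf 1_{\sigma'},\qquad0\le a\le2b.$$
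It satisfies $\omega_{\mathcal V_t}\le\omega_{\mathcal V_{t'}}<\infty$. As in that proof, small systems merge strings with distributions $\delta_0$ and $\delta_{2b}$. These are at distance $2bt'>2s$, so no output is within $s$ of both. Hence $\eta_{\mathcal V_s}\ge(1-19/r)/b$, and $r$ can be arbitrarily large. ∎

**Example 2.** Take $s=t=0.15$, the threshold used in the examples of [5]. Since $1<1/\rho<2$, the exponent in Theorem 18(1) is $1/2$. So for each $\varepsilon>0$ there is a model with a finite clique partition for which, at infinitely many lengths $L$, every tolerant PDFA has at least $N^{(1/2-\varepsilon)L}$ states. This model takes finitely many values and is computable in polynomial time. ■

This example has a direct consequence for learning. The rows of every observation table for that model can be clustered into a fixed number of cliques, however many queries are made. Nevertheless, no learner can return a small tolerant PDFA, whatever method it uses. Conversely, the example of [5] is tolerant to a one-state PDFA and has an infinite apart set. Thus neither of the two properties, having a finite clique partition and being recognized by a PDFA, implies the other.

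## 7 Conclusions

The paper determined what finiteness of a tolerance implies about the size of automata. Conditions that coincide in the Myhill–Nerode theorem separate for every non-transitive similarity. In the worst case, a finite clique partition reduces the size of the prefix tree to its square root, a bound on apart sets saves only a small power, and the absence of infinite apart sets saves no power at all. Allowing a larger error lowers the exponent in discrete steps, which were computed exactly for the first and last conditions.

Three points remain open: the constants in the terms $\Theta(1/\log k)$ and $\Theta(1/k)$, the dependence on $k$ for even $j$, and the corresponding growth rates over a one-symbol alphabet.

## References

[1] F. Ablayev, A. Gainutdinova, K. Khadiev, and A. Yakaryılmaz. Very narrow quantum OBDDs and width hierarchies for classical OBDDs. arXiv:1405.7849, 2014.

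[2] D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987.

[3] F. Bohnenblust. Convex regions and projections in Minkowski spaces. *Ann. of Math.*, 39:301–308, 1938.

[4] R. Brooks. Some remarks on bounded cohomology. In *Riemann Surfaces and Related Topics*, Ann. of Math. Studies 97, pages 53–63, 1981.

[5] M. Carrasco, F. Mayr, and S. Yovine. Congruence-based learning of probabilistic deterministic finite automata. arXiv preprint, December 2024.

[6] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Math.*, 2:463–470, 1935.

[7] D. G. Fon-Der-Flaass and A. V. Kostochka. Covering boxes by points. *Discrete Math.*, 120:269–275, 1993.

[8] G. Hansel. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *C. R. Acad. Sci. Paris*, 258:6037–6040, 1964.

[9] J. Kaņeps and R. Freivalds. Minimal nontrivial space complexity of probabilistic one-way Turing machines. In *MFCS*, LNCS 452, pages 355–361, 1990.

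[10] J. Laumen, L. Snel, and F. Vaandrager. An $L^{\#}$ based algorithm for active learning of minimal separating automata. arXiv:2605.15294, 2026.

[11] M. C. Paull and S. H. Unger. Minimizing the number of states in incompletely specified sequential switching functions. *IRE Trans. Electronic Computers*, EC-8:356–367, 1959.

[12] F. S. Roberts. On the boxicity and cubicity of a graph. In *Recent Progress in Combinatorics*, pages 301–310, 1969.

[13] J. Shallit and Y. Breitbart. Automaticity I: Properties of a measure of descriptional complexity. *J. Comput. Syst. Sci.*, 53:10–25, 1996.

[14] G. Weiss, Y. Goldberg, and E. Yahav. Learning deterministic weighted automata with queries and counterexamples. In *NeurIPS*, volume 32, 2019.

[15] D. P. Woodruff and G. Yang. Separating $k$-player from $t$-player one-way communication, with applications to data streams. In *ICALP*, 2019. arXiv:1905.07135.
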